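\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Cx}{\mathbb{C}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[The law of large numbers for $k$-wise independent channels]{The law of large numbers \\ for $k$-wise independent generalized quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

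\begin{abstract}
We consider compositions $e^{A_1t/n}\ldots e^{A_nt/n}$ of random contraction semigroups in the Hilbert--Schmidt class $\Tcal_2$. The generators have norm at most $1$, share a discrete distribution, and are only $k$-wise independent, $k\geq2$.
For sums, pairwise independence gives the same Chebyshev estimate as full independence. For compositions, no fixed $k$ does.
With no restriction on the dimension, the worst-case mean deviation from $e^{\Expect A_1t}$ on a fixed unit input equals, up to absolute constants,
\[
\min\Bigl\{1,\ \frac{t}{\sqrt n}+\frac{t^2}{n}\Bigl(\frac nt\Bigr)^{2^{-\lfloor k/2\rfloor}}\Bigr\}.
\]
So the sharp time scales of the law of large numbers are $n^{1/3},n^{3/7},n^{7/15},\ldots$ for $\lfloor k/2\rfloor=1,2,3,\ldots$, and the rate $t/\sqrt n$ is guaranteed for all $t$ exactly when $k\geq 2\log_2\log_2 n-O(1)$.
The lower bounds are attained by unitary channels, for which the results hold in every Schatten class $\Tcal_p$ with $1\leq p\leq2$.
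\end{abstract}

\maketitle
\thispagestyle{empty}

\tableofcontents

\section{Introduction}

Compositions of random semigroups describe systems whose generator is switched rapidly and at random. Their study goes back at least to the random Trotter formula of Kurtz \cite{Kurtz}. In quantum computing they appear as the randomized simulation method qDRIFT \cite{Campbell}.

The law of large numbers (LLN) for such compositions says that $e^{A_1t/n}\ldots e^{A_nt/n}$ approaches the semigroup of the mean generator. Dzhenzher and Sakbaev \cite{DS} consider independent identically distributed (i.i.d.) bounded discrete generators acting in a Schatten class $\Tcal_p$, $1\leq p\leq2$. They derive the LLN in the strong operator topology of $\Tcal_2$ from Chebyshev's inequality. Uniformly smooth spaces are treated in \cite{DS2}. Komagorov \cite{Komagorov} proved the strong LLN in operator norm for i.i.d. Bochner integrable generators in any Banach space, which covers the conjecture of \cite{DS}. These results concern a fixed time segment.

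The dependence on time is known for independent generators. For unitary channels the error on a fixed input is $O(t/\sqrt n)$ in every dimension, by Chen, Huang, Kueng and Tropp \cite{CHKT}; see \cite{HNTW} for general matrix products and \cite{CLLY} for Lindblad generators. There are also deterministic bounds in terms of operator norms of partial sums of the generators \cite[\S5]{BFGY}, \cite[\S5]{Komagorov}. They need no independence, but the normalized sums do not decay uniformly in the dimension.

In this paper we ask how far the independence hypothesis of \cite{DS} can be weakened. Two features of that work suggest the question. First, its proof is a second moment computation, and for sums such a computation needs only pairwise independence. Second, its probability space is discrete, so one may count the atoms. One needs $2^n$ atoms for $n$ independent fair signs, but at most $(2n)^k$ for $k$-wise independent ones, by the polynomial construction of \cite{Joffe}.

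We find the worst-case error for contraction semigroups in $\Tcal_2$, up to absolute constants, for all $k\geq2$, $n$ and $t$. For commuting Hamiltonians the composition is the exponential of a sum, so pairwise independence gives the LLN for $t=o(\sqrt n)$. In general, with $r=\lfloor k/2\rfloor$, the exponent $1/2$ has to be replaced by
\[
\kappa_r:=\frac{2^r-1}{2^{r+1}-1}.
\]
Beyond this scale, $k$-wise independent Hamiltonians with mean zero can carry a pure state to an almost orthogonal one. We know of no earlier sharp estimate for these compositions under limited independence. The same exponents govern quantum search for multi-collisions \cite{LZ}; we use no reduction between the two problems.

For the upper bound we truncate the orthogonal expansion used in \cite{DS} and damp each of its levels at a separate rate. Most of the work is in the lower bound. We build an edge-coloured graph on which the composition performs nested rotations, in the manner of amplitude amplification \cite{BHMT}, while any $k$ colours span a forest. We then hide this graph inside random perfect matchings. The forest property is obtained from the local lemma, as is customary for acyclic colourings \cite{AMR}.

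The results are stated in \S\ref{s:main}. Three general lemmas are proved in \S\ref{s:lemmas}. The main result (Theorem~\ref{t:main}) is proved in \S\ref{s:proof}, and the other statements in \S\ref{s:rest}.

\section{Background and statements}\label{s:main}

\subsection*{Topology}

Let $\Hcal$ be a separable infinite-dimensional complex Hilbert space. We write $\Tcal_p$ for its $p$-th Schatten class and $\norm{\cdot}_p$ for the norm of this class. Following \cite{DS}, we call the elements of $\Lcal(\Tcal_p)$, that is, bounded operators in $\Tcal_p$, \emph{pre-channels}. A \emph{pure state} is the projection $xx^*$ onto a unit vector $x\in\Hcal$. For unit vectors $x,y$ the operator $yy^*-xx^*$ has rank at most two and eigenvalues $\pm\dist(y,\Cx x)$, so
\begin{equation}\label{eq:pure}
\norm{yy^*-xx^*}_p=2^{1/p}\dist(y,\Cx x).
\end{equation}

\subsection*{Probability}

Every random operator below takes at most countably many values, and expectations are Bochner integrals. We impose discreteness on the distributions, since a discrete probability space carries no infinite non-constant i.i.d. sequence.

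A \textbf{\emph{$k$-family}} is a finite or infinite sequence of identically distributed discrete random elements, any $k$ or fewer of which are independent.

\subsection*{Semigroups}

We call $A\in\Lcal(\Tcal_2)$ a \textbf{\emph{contractive generator}} if $\norm{A}\leq1$ and $\norm{e^{At}}\leq1$ for $t\geq0$. We call $A$ a \textbf{\emph{Hamiltonian generator}} if $Ax=-i[H,x]$ with $H=H^*$ and $\norm{H}\leq1/2$. A Hamiltonian generator has norm at most $1$ in every $\Tcal_p$ and generates unitary channels; in particular, it is contractive. Denote
\[
W_n(t):=e^{A_1t/n}\ldots e^{A_nt/n},\qquad \bar A:=\Expect A_1 .
\]
Throughout, $r:=\lfloor k/2\rfloor$ and
\[
\Phi_k(n,t):=\min\Bigl\{1,\ \frac{t}{\sqrt n}+\frac{t^2}{n}\Bigl(\frac nt\Bigr)^{2^{-r}}\Bigr\}
=\min\Bigl\{1,\ \frac{t}{\sqrt n}+\Bigl(\frac{t}{n^{\kappa_r}}\Bigr)^{2-2^{-r}}\Bigr\}.
\]

\begin{theorem}[Main result; proved in \S\ref{s:proof}]\label{t:main}
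There is an absolute constant $c>0$ such that the following holds for all $k\geq2$, $n\geq1$ and $t>0$.

\textup{(a)} For every $k$-family $A_1,\ldots,A_n$ of contractive generators and every $x\in\Tcal_2$,
\[
\Bigl(\Expect\bigl\lVert (W_n(t)-e^{\bar At})x\bigr\rVert_2^2\Bigr)^{1/2}\leq 32\,\Phi_k(n,t)\norm{x}_2 .
\]
For Hamiltonian generators the same holds with $\norm{\cdot}_p$ on both sides, for $1\leq p\leq2$ and $x\in\Tcal_p$.

\textup{(b)} There are a $k$-family $A_1,\ldots,A_n$ of Hamiltonian generators with finitely many values and $\bar A=0$, and a pure state $\rho$, such that for every $p\geq1$
\[
\Expect\norm{W_n(t)\rho-\rho}_p\geq c\,\Phi_k(n,t).
\]
\end{theorem}

The family in (b) depends on $n$ and $t$. The next theorem shows that the exponent $\kappa_r$ is sharp even for one infinite sequence and one state.

\begin{theorem}[Time scale; proved in \S\ref{s:rest}]\label{t:time}
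Fix $k\geq2$ and positive numbers $T_1,T_2,\ldots$

\textup{(a)} If $T_n/n^{\kappa_r}\to0$, then for every infinite $k$-family of contractive generators and every $x\in\Tcal_2$
\[
\lim_{n\to\infty}\ \sup_{t\in[0,T_n]}\Expect\bigl\lVert (W_n(t)-e^{\bar At})x\bigr\rVert_2=0 .
\]

\textup{(b)} If $T_n/n^{\kappa_r}$ is unbounded, then there are an infinite $k$-family of Hamiltonian generators with $\bar A=0$ and a pure state $\rho$ such that for every $p\geq1$
\[
\limsup_{n\to\infty}\ \sup_{t\in[0,T_n]}\Expect\norm{W_n(t)\rho-\rho}_p=2^{1/p}.
\]
\end{theorem}

By \eqref{eq:pure}, the value $2^{1/p}$ is the largest possible. Since the constants in Theorem~\ref{t:main} do not depend on $k$, we may also let $k$ grow.

\begin{corollary}[Degree of independence; proved in \S\ref{s:rest}]\label{c:loglog}
For integers $k(n)\geq2$, $n\geq2$, the following are equivalent.
\begin{enumerate}
\item There is $C$ such that $\Expect\lVert (W_n(t)-e^{\bar At})x\rVert_2\leq C\norm{x}_2t/\sqrt n$ for all $n$, all $t>0$, all $x\in\Tcal_2$ and all $k(n)$-families of $n$ contractive generators.
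\item $k(n)\geq2\log_2\log_2n-O(1)$.
\end{enumerate}
\end{corollary}

The setting of \cite{DS} includes semigroups of arbitrary quantum channels, with generators of norm at most $1$ in $\Lcal(\Tcal_1)$ and the error measured in $\Tcal_2$. Under full independence, the orthogonal expansion of \cite{DS} bounds this error by $O(n^{-1/2})$ for fixed $t$, uniformly in the distribution. Such semigroups need not contract $\Tcal_2$, and Theorem~\ref{t:main}(a) does not extend to them.

\begin{theorem}[Trace class; proved in \S\ref{s:rest}]\label{t:trace}
Let $k,n\geq1$ and $t,\delta>0$. There are a $k$-family $A_1,\ldots,A_n$ of generators of semigroups of quantum channels, of norm at most $1$ in $\Lcal(\Tcal_1)$, and a pure state $\rho$ such that
\[
\Expect\bigl\lVert (W_n(t)-e^{\bar At})\rho\bigr\rVert_2\geq e^{-t/2}\sum_{j>k}\frac{(t/2)^j}{j!}-\delta .
\]
\end{theorem}

Our examples use unboundedly many dimensions and values of the generator. We do not determine the sharp error when either number is bounded.

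\section{Auxiliary lemmas}\label{s:lemmas}

Reversing a finite $k$-family gives a $k$-family. So in the lemmas we number the factors in the order in which they act. For a random vector $\psi$ put $\norm{\psi}_{L^2}:=(\Expect\norm{\psi}^2)^{1/2}$.

\begin{lemma}[Damped expansion]\label{l:damp}
Let $r\geq1$ and $0<\sigma\leq1/2$. Let $Y_1,\ldots,Y_n$ be a $2r$-family of contractions of a Hilbert space, with mean $V$ and $\norm{Y_j-V}\leq\sigma$. Then for every unit vector $x$
\[
\norm{Y_n\ldots Y_1x-V^nx}_{L^2}\leq\bigl(e^{n\sigma^2}-1\bigr)^{1/2}+n(2\sigma)^{2-2^{-r}} .
\]
\end{lemma}

\begin{proof}
Put $\Delta_j:=Y_j-V$ and $\gamma_l:=(2\sigma)^{2-2^{l-r}}\leq1$ for $0\leq l\leq r$. Then $\gamma_r=2\sigma$ and $\gamma_{l-1}=2\sigma\sqrt{\gamma_l}$. Define $\psi^0_j:=V^jx$ and, for $1\leq l\leq r$,
\[
\psi^l_0:=0,\qquad \psi^l_j:=(1-\gamma_l)V\psi^l_{j-1}+\Delta_j\psi^{l-1}_{j-1}.
\]
Thus $\psi_j^l$ is a sum of terms indexed by the $l$-element sets $S\subset\{1,\ldots,j\}$. The term of $S$ is linear in each $\Delta_i$, $i\in S$, involves no other randomness, and has norm at most $\sigma^l$. Two terms involve at most $2r$ indices. Hence terms with different sets $S$ are orthogonal in $L^2$, and
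\[
\lVert\psi^l_j\rVert_{L^2}^2\leq(1-\gamma_l)\lVert\psi^l_{j-1}\rVert_{L^2}^2+\sigma^2\lVert\psi^{l-1}_{j-1}\rVert_{L^2}^2 .
\]
By induction $\lVert\psi^l_j\rVert_{L^2}\leq a_l$, where $a_0:=1$ and $a_l:=\sigma a_{l-1}/\sqrt{\gamma_l}$. We have $\gamma_la_l=\gamma_{l-1}a_{l-1}/2$, so $\gamma_la_l=2^{-l}\gamma_0$.

The sum $\psi_j:=\sum_{l=0}^r\psi_j^l$ satisfies $\psi_0=x$ and
\[
Y_j\psi_{j-1}-\psi_j=\sum_{l=1}^r\gamma_lV\psi^l_{j-1}+\Delta_j\psi^r_{j-1}.
\]
The right-hand side has $L^2$ norm at most $\sum_{l=1}^r2^{-l}\gamma_0+2^{-r-1}\gamma_0\leq\gamma_0$. As all $Y_j$ are contractions, telescoping gives $\norm{Y_n\ldots Y_1x-\psi_n}_{L^2}\leq n\gamma_0$. Finally, by orthogonality,
\[
\norm{\psi_n-V^nx}_{L^2}^2\leq\sum_{l=1}^r\binom nl\sigma^{2l}\leq e^{n\sigma^2}-1.\qedhere
\]
\end{proof}

For bits, almost $k$-wise independent distributions can be corrected to exactly $k$-wise independent ones \cite{AGM,OZ}. We need a form of this fact that is uniform in the alphabet. The proof starts from the standard linear programming duality \cite{Bazzi}. By \emph{$k$-marginals} we mean marginals on at most $k$ coordinates.

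\begin{lemma}[Correction]\label{l:corr}
For all $n,k$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $\Sigma$ be a finite set and $F\colon\Sigma^n\to[0,1]$. Let $\nu$ be a distribution on $\Sigma^n$ whose $k$-marginals are within $\varepsilon$ of uniform in total variation. Then some distribution $\nu'$ with uniform $k$-marginals satisfies $\int F\,d\nu'\geq\int F\,d\nu-\delta$.
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on $\Sigma^n$, and let $m\leq1$ be the maximum of $\int F\,d\nu'$ over all $\nu'$ with uniform $k$-marginals. By duality there is a function $g\geq F$ with $\int g\,d\mu=m$ that is a sum of functions of at most $k$ coordinates. Write its Hoeffding decomposition
\[
g=\sum_{|S|\leq k}g_S,\qquad g_S:=\sum_{T\subset S}(-1)^{|S\setminus T|}\Expect_\mu[\,g\mid \text{coordinates in }T\,].
\]
Since $g\geq0$, we have $\sum_S\int|g_S|\,d\mu\leq3^n$. So the function $\varphi(u):=\sum_S\mu\{|g_S|>u\}$ has integral at most $3^n$ over $(0,\infty)$. Hence, for $\varepsilon<1$, there is $u\in[1,\varepsilon^{-1/2}]$ with
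\[
u\varphi(u)\leq 2\cdot3^n/\ln(1/\varepsilon).
\]
Put $g':=\sum_Sg_S\mathbf 1_{\{|g_S|\leq u\}}$ and $E:=\bigcup_S\{|g_S|>u\}$. Then $|g'|\leq2^nu$, and $g'=g$ outside $E$. Therefore
\[
F\leq g'+2^{n+1}u\mathbf 1_E,\qquad g'\leq g+2^nu\mathbf 1_E .
\]
The assumption on $\nu$ gives $\nu(E)\leq\varphi(u)+2^n\varepsilon$ and $\int g'\,d\nu\leq\int g'\,d\mu+2^{n+1}u\varepsilon$. Thus
\[
\int F\,d\nu\leq m+2^{n+2}u\varphi(u)+4^{n+1}u\varepsilon .
\]
The last two terms tend to $0$ with $\varepsilon$, uniformly in $\Sigma$, $F$ and $\nu$.
\end{proof}

A \emph{coloured graph} $\Gamma$ is a finite directed multigraph without loops, with a non-empty set $R$ of \emph{roots}. Its edges have colours from $\{1,\ldots,n\}$, and edges of the same colour have no common vertex. We call $\Gamma$ \emph{$k$-acyclic} if every cycle, and every path between two distinct roots, has more than $k$ colours. Paths and cycles are simple and ignore the directions; two parallel edges count as a cycle.

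Let $e_a$ be orthonormal vectors indexed by the vertices. For a set $U$ of vertices, a colour $j$ and $h>0$ put
\[
e_U:=|U|^{-1/2}\sum_{a\in U}e_a,\qquad
J_j:=\sum_{a\to b\text{ of colour }j}(e_be_a^*-e_ae_b^*),\qquad
G_j:=(\cos h)I+(\sin h)J_j .
\]
Since $J_j^*=-J_j$ and $\norm{J_j}\leq1$, each $G_j$ is a contraction.

For even $N$ let $\Sigma_N$ be the set of skew-symmetric signed permutation matrices of size $N$. An element $X\in\Sigma_N$ is a directed perfect matching of $N$ points. It satisfies $X^2=-I$, so $e^{hX}=(\cos h)I+(\sin h)X$. The uniform distribution on $\Sigma_N$ has mean zero.

\begin{lemma}[Planting]\label{l:plant}
Let $\Gamma$ be $k$-acyclic and $h,\delta>0$. There are an even $N$, a unit vector $x\in\Cx^N$ and a $k$-family $X_1,\ldots,X_n$ of uniform elements of $\Sigma_N$ such that
\[
\Expect\dist\bigl(e^{hX_n}\ldots e^{hX_1}x,\Cx x\bigr)\geq\dist(G_n\ldots G_1e_R,\Cx e_R)-\delta .
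\]
\end{lemma}

\begin{proof}
Let $\Gamma$ have $|\Gamma|$ vertices, of which $v$ are not roots, and let $N>|\Gamma|$. By an \emph{embedding} we mean a linear isometry $\iota$ into $\Cx^N$ that sends every $e_a$ to plus or minus a standard basis vector, with the values at the roots fixed in advance. Then $x:=\iota e_R$ does not depend on $\iota$. There are at least $(2(N-|\Gamma|))^v$ embeddings.

Choose $\iota$ uniformly. Given $\iota$, choose $X_1,\ldots,X_n$ independently, with $X_j$ uniform among the matrices of $\Sigma_N$ such that
\begin{equation}\label{eq:agree}
X_j\iota e_a=\iota e_b\quad\text{for every edge $a\to b$ of colour $j$.}
\end{equation}
If there are $m_j$ such edges, then the proportion of $\Sigma_N$ satisfying \eqref{eq:agree} is
\[
\prod_{0\leq i<m_j}\frac1{2(N-2i-1)}\geq(2N)^{-m_j}.
\]

Let $S$ be a set of at most $k$ colours, and $m:=\sum_{j\in S}m_j$. The spanning subgraph with these colours is a forest with at most one root in each component. So it has $v-m$ components without a root. Given $(X_j)_{j\in S}$, an embedding satisfying \eqref{eq:agree} for all $j\in S$ is determined by its value at one vertex of each such component. Hence there are at most $(2N)^{v-m}$ such embeddings. It follows that the density of $(X_j)_{j\in S}$ with respect to the uniform distribution is everywhere at most
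\[
\frac{(2N)^{v-m}(2N)^m}{(2(N-|\Gamma|))^v}=\Bigl(1-\frac{|\Gamma|}N\Bigr)^{-v}.
\]
So the distance of the $k$-marginals from uniform tends to $0$ as $N\to\infty$.

The part of $X_j$ that is not prescribed by \eqref{eq:agree} has a symmetric distribution, so $\Expect[X_j\mid\iota]=\iota J_j\iota^*$. By conditional independence,
\[
\Expect\bigl[e^{hX_n}\ldots e^{hX_1}x\bigm|\iota\bigr]=\iota\,G_n\ldots G_1e_R .
\]
By Jensen's inequality, the function $F:=\dist(e^{hX_n}\ldots e^{hX_1}x,\Cx x)\in[0,1]$ has mean at least $\dist(G_n\ldots G_1e_R,\Cx e_R)$. Take $N$ large and apply Lemma~\ref{l:corr} (Correction) to $F$.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
We first prove the bound in $\Tcal_2$, with the constant $16$. Let $\norm{x}_2=1$. The error never exceeds $2$, so we may assume $t\leq\sqrt n/4$ and $\Phi_k(n,t)<1$.

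Put $s:=t/n$. Contractivity gives $\lVert e^{A_js}-I\rVert\leq s$ and $\lVert e^{A_js}-I-sA_j\rVert\leq s^2/2$. The same holds for $\bar A$, since a mean of dissipative operators is dissipative. So $V:=\Expect e^{A_1s}$ satisfies $\lVert V^n-e^{\bar At}\rVert\leq ns^2$. By Lemma~\ref{l:damp} (Damped expansion) with $\sigma=2s$, the error is at most
\[
\frac{t^2}n+\frac{3t}{\sqrt n}+n(4s)^{2-2^{-r}}\leq16\,\Phi_k(n,t).
\]

This argument works in any Hilbert space. For Hamiltonian generators, choose one $H$ for each value of the generator, and apply it to $-iH_1,\ldots,-iH_n$ in $\Hcal$. For
\[
\Delta:=e^{-iH_1s}\ldots e^{-iH_ns}-e^{-it\Expect H_1}
\]
we get $\Expect\Delta^*\Delta\leq(16\Phi_k(n,t))^2I$. By the polar decomposition, any $x\in\Tcal_p$ is a product $ab$ with $\norm{a}_2\norm{b}_q=\norm{x}_p$, where $1/p=1/2+1/q$. H\"older's inequality gives
\[
\Expect\norm{\Delta x}_p^2\leq\norm{b}_q^2\Expect\norm{\Delta a}_2^2\leq(16\Phi_k(n,t))^2\norm{x}_p^2 .
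\]
It remains to note that $\lVert(W_n(t)-e^{\bar At})x\rVert_p\leq\norm{\Delta x}_p+\norm{\Delta x^*}_p$.
\end{proof}

For part (b) we use the notation
\[
\lambda:=h\sqrt n,\qquad \theta:=nh^{2-2^{-r}}.
\]

\begin{lemma}[Escape]\label{l:escape}
There are absolute constants $C_0,C_1\geq1$ with the following property. Let $k\geq2$, $n\geq1$ and $h>0$ satisfy $\lambda\leq1$ and $\theta\geq2C_0\lambda$. Then there are an even $N$, a unit vector $x\in\Cx^N$ and a $k$-family $X_1,\ldots,X_n$ of uniform elements of $\Sigma_N$ such that
\[
\Expect\dist\bigl(e^{hX_n}\ldots e^{hX_1}x,\Cx x\bigr)\geq\min\Bigl\{1,\frac{\theta}{12C_0}\Bigr\}-C_1\lambda^2 .
\]
\end{lemma}

It suffices to prove this for odd $k=2r+1$. We construct a coloured graph, compute its dynamics in Lemma~\ref{l:rot}, and make it $k$-acyclic in Lemma~\ref{l:acyclic}. All constants in $O(\cdot)$ in this section are absolute.

\subsection*{Scales}

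Note that $h\leq1$. Put
\[
K:=10^4(k+1)^k,\qquad D:=\Bigl\lceil\frac{\pi}{2h}\Bigr\rceil,\qquad M_r:=2DK,\qquad
M_{l-1}:=\Bigl\lceil\frac{12\sqrt{M_l}}h\Bigr\rceil\quad(2\leq l\leq r),
\]
and $\alpha_l:=h\sqrt{M_l}$. Then $\alpha_r^2\leq6Kh$ and $12\alpha_l\leq\alpha_{l-1}^2\leq13\alpha_l$. Hence
\begin{equation}\label{eq:alpha}
\alpha_1\leq13(6Kh)^{2^{-r}}\leq C_0h^{2^{-r}}=\frac{C_0\lambda^2}{\theta}\leq\frac\lambda2 .
\end{equation}
Here we set $C_0:=13\sup_{r\geq1}(6K)^{2^{-r}}$, which is finite because $\log K=O(r\log(r+1))$. From \eqref{eq:alpha} and $\alpha_l\leq\alpha_{l-1}^2/12$ we get $h\leq\alpha_r\leq\ldots\leq\alpha_1\leq1/2$. Thus
\[
M_r\leq\ldots\leq M_1\leq n/4,\qquad n\leq h^{-2}\leq D^2 .
\]
Finally, put $B_l:=\lceil\pi/(2\alpha_l)\rceil$ and $\beta_l:=\pi/(2B_l)$. Then $B_l\leq3/\alpha_l$ and $|\alpha_l-\beta_l|\leq\alpha_l^2$.

\subsection*{The graph}

The vertices are divided into disjoint \emph{classes}. The roots form the class $R$ of depth $0$, with $|R|:=168M_r^k$. For $1\leq l\leq r$, a \emph{child} of a class $U$ of depth $l-1$ is a new copy of $U\times\{1,\ldots,M_l\}$; it has depth $l$. All classes of depth $r$ have size $Q:=|R|M_1\ldots M_r$. There will also be \emph{reservoirs}, which are classes of size $Q$ with no depth.

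The edges are added in pieces of two kinds. Each piece takes the next unused colours.
\begin{itemize}
\item A \emph{fan} joins a class $U$ and its child $U'$ of depth $l$. It takes $M_l$ colours. The $i$-th of them is given to the edges between $a$ and $(a,i)$, for all $a\in U$. The edges are directed all towards $U'$ (the fan $U\to U'$) or all towards $U$ (the fan $U'\to U$).
\item A \emph{bundle} $U\to U'$ joins two classes of size $Q$. It consists of $D$ perfect matchings directed from $U$ to $U'$. Each matching takes $K$ consecutive colours, its \emph{palette}, and each of its edges gets one of them. The matchings and the colours of their edges are chosen in Lemma~\ref{l:acyclic}.
\end{itemize}

For two classes $U,U'$ of the same positive depth, define the \emph{move} from $U$ to $U'$ by downward induction on the depth.
\begin{itemize}
\item At depth $r$, create a new reservoir $Z$ and add the bundles $U\to Z$ and $Z\to U'$, in this order.
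\item At depth $l-1$, where $2\leq l\leq r$, write $B=B_l$. Create children $U_1,\ldots,U_B$ of $U$ and children $U_{B+1},\ldots,U_{2B}$ of $U'$. For $b=1,\ldots,2B$ in turn, add the fan $U\to U_b$ if $b\leq B$, or the fan $U_b\to U'$ if $b>B$. Between the $b$-th fan and the next one, insert the move from $U_b$ to $U_{b+1}$.
\end{itemize}
A move at depth $l$ takes at most $M_l$ colours. This is clear for $l=r$, and the induction step is $4B_lM_l\leq12\sqrt{M_l}/h\leq M_{l-1}$.

To obtain $\Gamma$, put $b_0:=\min\{B_1,\lfloor n/(2M_1)\rfloor\}$ and create children $U_1,\ldots,U_{b_0}$ of $R$. Add the fans $R\to U_b$ in turn, with the move from $U_b$ to $U_{b+1}$ between consecutive fans. This takes at most $2b_0M_1\leq n$ colours. The remaining colours have no edges.

\begin{lemma}[Rotation]\label{l:rot}
For every choice of the matchings and of the colours of their edges,
\[
\dist(G_n\ldots G_1e_R,\Cx e_R)\geq\min\Bigl\{1,\frac\theta{12C_0}\Bigr\}-O(\lambda^2).
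\]
\end{lemma}

\begin{proof}
Call a vector \emph{flat} if it is constant on every class. The \emph{rotation from $U$ to $U'$ by $\beta$} is the operator $\exp\bigl(\beta(e_{U'}e_U^*-e_Ue_{U'}^*)\bigr)$. It preserves flat unit vectors. Write $G_j=(\cos h)(I+\tau J_j)$, where $\tau=\tan h=h+O(h^3)$.

Consider a fan $U\to U'$ whose child class $U'$ has depth $l$. Put $f_i:=e_{U\times\{i\}}$. The operator $J$ of the $i$-th colour sends $e_U$ to $f_i$, sends $f_i$ to $-e_U$, and annihilates the other $f_{i'}$. So the ordered product $T$ of the operators $I+\tau J_j$ over the fan satisfies
\[
Te_U=e_U+\tau\sqrt{M_l}\,e_{U'},\qquad
Te_{U'}=e_{U'}-\tau\sqrt{M_l}\,e_U-\frac{\tau^2}{\sqrt{M_l}}\sum_{i=1}^{M_l}(i-1)f_i ,
\]
and it fixes the vectors of all other classes. The last term has norm at most $\tau^2M_l$. Also $(\cos h)^{M_l}=1+O(\alpha_l^2)$. Hence on flat unit vectors the product of the $G_j$ over the fan equals the rotation from $U$ to $U'$ by $\beta_l$, up to $O(\alpha_l^2)=O(M_lh^2)$. Reversing the edges changes the sign of $\tau$ and gives the rotation from $U'$ to $U$.

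Now consider one matching of a bundle $U\to U'$. Its edges are disjoint, so $J_jJ_{j'}=0$ for distinct colours of its palette. The product of the $G_j$ over the palette is therefore $(\cos h)^K(I+\tau J)$, where $Je_U=e_{U'}$, $Je_{U'}=-e_U$, and $J$ vanishes on the other classes. Since $|h-\pi/(2D)|\leq h^2$, on flat unit vectors this is the rotation from $U$ to $U'$ by $\pi/(2D)$, up to $O(Kh^2)$.

Replace every fan and every matching by its rotation, and each remaining $G_j=(\cos h)I$ by $I$. The $G_j$ are contractions, so by telescoping the vector $G_n\ldots G_1e_R$ changes by $O(nh^2)=O(\lambda^2)$.

After this replacement, the move from $U$ to $U'$ acts only on $U$, $U'$ and the classes created inside the move. We claim that it sends $e_U$ to $e_{U'}$. At depth $r$ it sends $e_U$ to $e_Z$ and then to $e_{U'}$. At depth $l-1$, by induction, the images of $e_U$ after the fans number $b$ and $B+b$, where $1\leq b\leq B$, are
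\[
\cos(b\beta_l)e_U+\sin(b\beta_l)e_{U_b}\qquad\text{and}\qquad\cos(b\beta_l)e_{U_{B+b}}+\sin(b\beta_l)e_{U'} .
\]
As $B\beta_l=\pi/2$, the claim follows.

In the same way the whole product sends $e_R$ to $\cos(b_0\beta_1)e_R+\sin(b_0\beta_1)e_{U_{b_0}}$. By concavity, $\sin(b_0\beta_1)\geq b_0/B_1$. Finally, by \eqref{eq:alpha},
\[
\frac{\lfloor n/(2M_1)\rfloor}{B_1}\geq\frac{n}{4M_1}\cdot\frac{\alpha_1}3=\frac{\lambda^2}{12\alpha_1}\geq\frac{\theta}{12C_0}.\qedhere
\]
\end{proof}

We use the lopsided local lemma for permutations \cite{ES,LS}, in the form stated in \cite[Theorem~1.1]{HS}. Consider finitely many independent uniformly random permutations of finite sets, and finitely many events, each of which prescribes some values of these permutations. Write $E\sim E'$ if the prescriptions of $E$ and $E'$ for some permutation share an argument or a value; in particular, $E\sim E$. If there are numbers $w(E)\geq0$ with
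\begin{equation}\label{eq:lll}
w(E)\geq\Pr(E)\prod_{E'\sim E}\bigl(1+w(E')\bigr)\quad\text{for every }E,
\end{equation}
then with positive probability none of the events occurs.

\begin{lemma}[Acyclicity]\label{l:acyclic}
The matchings and the colours of their edges can be chosen so that $\Gamma$ is $k$-acyclic.
\end{lemma}

\begin{proof}
Write $M:=M_r=2DK$. Call the edges of bundles \emph{links}, and the vertices of depth $r$ \emph{leaves}. The construction has the following properties.
\begin{enumerate}
\item[(i)] The fan edges form a forest with one root in each tree. Every vertex has at most $n$ children, joined to it by distinct colours.
\item[(ii)] Every link joins a leaf to a reservoir vertex. Reservoir vertices meet only links. Every vertex is covered by at most $2D$ matchings.
\item[(iii)] For a uniformly chosen leaf of a given class, the $r$ colours on the way to its root are independent. They are uniform on $r$ disjoint sets, each of size at least $M$.
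\end{enumerate}

Choose all matchings independently and uniformly. For each matching and each vertex of its source class, choose the colour of the link at this vertex independently and uniformly from the palette. We regard this colour as the first value of a random permutation of the palette.

A \emph{pattern} is a coloured cycle, or a coloured path between distinct roots, that has at most $k$ colours and appears in $\Gamma$ with positive probability. By (i), every pattern contains a link. We have $Q(Q-1)\ldots(Q-j+1)\geq(Q!)^{j/Q}\geq(Q/e)^j$ for $j\leq Q$. So a pattern $P$ with $m$ links appears with probability at most $(e/(KQ))^m$. Give it the weight
\[
w(P):=\Bigl(\frac{21}{KQ}\Bigr)^m .
\]
A \emph{slot} is a pair consisting of one of the matchings and a vertex of one of its two classes. A pattern \emph{occupies} the slot if it has a link of this matching at this vertex. A pattern with $m$ links occupies $2m$ slots, and patterns related by $\sim$ share a slot. We shall prove that
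\begin{equation}\label{eq:slot}
\text{the patterns occupying any given slot have total weight at most $1$.}
\end{equation}
Then the product in \eqref{eq:lll} is at most $e^{2m}$. Since $e^3<21$, the local lemma applies and finishes the proof.

\emph{Reading a pattern.} Put $\widetilde w(P):=w(P)M^{-\chi(P)}$, where $\chi(P)$ is the number of colours of $P$. Then $w(P)\leq M^k\widetilde w(P)$. If we read $P$ edge by edge, then $\widetilde w(P)$ is a product of a factor $21/(KQ)$ for every link and a factor $1/M$ for every colour not seen before. At each moment at most $k$ colours have been seen.

Between two consecutive links, a pattern makes an \emph{excursion} in the forest: it goes $d\geq0$ steps towards the root and then $d$ steps away from it. At a reservoir vertex $d=0$. After its last link, a path makes the \emph{ascent} from a leaf to its root. We bound the sums of the factors over the possible continuations, uniformly in what has been read so far.

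A link leaving a given vertex has at most $2DK$ possible colours, and its colour determines its matching. At most $k$ of these colours have been seen. So the sum over the colour, with the factor $21/K$ included, is at most
\[
\eta:=\frac{21}K\Bigl(\frac{2DK}M+k\Bigr)=\frac{21(k+1)}K\leq\frac18 .
\]
The remaining factor $1/Q$ turns the sum over the far end of the link into an average over its class. By (iii), the average of the factors of the next $d$ steps towards the root is at most $((k+1)/M)^d$. By (i), the sum over one step away from the root is at most $n/M+k$. Since $n\leq D^2$,
\[
\frac{k+1}M\Bigl(\frac nM+k\Bigr)\leq(k+1)\Bigl(\frac1{4K^2}+\frac k{2K}\Bigr)\leq\frac12 .
\]
Thus, after averaging over the far end of a link,
\begin{equation}\label{eq:cont}
\text{all excursions contribute at most $2$, and the ascent at most $\bigl((k+1)/M\bigr)^r$.}
\end{equation}

\emph{Proof of \eqref{eq:slot}.} Fix a slot with vertex $a$, and call the link in it \emph{marked}. Read the colour of the marked link first. The sum over this colour, with the factor $21/K$, is $21/M$. Then read the pattern from $a$, going away from the marked link. No fan colour has been seen yet, so the first $d$ steps from $a$ towards the root have the factor $M^{-d}$. Hence the bounds \eqref{eq:cont} also hold at the fixed vertex $a$.

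For a path, we continue until we reach its end. Then we choose the far end of the marked link and read the other half. By \eqref{eq:cont}, a half with $i$ unmarked links contributes at most $(2\eta)^i((k+1)/M)^r$. By (ii), a path between roots has at least one unmarked link. Since $k=2r+1$, the paths occupying the slot have total weight at most
\[
M^k\cdot\frac{21}M\Bigl(\frac{k+1}M\Bigr)^{2r}\sum_{\substack{i,j\geq0\\ i+j\geq1}}(2\eta)^{i+j}
\leq21(k+1)^{2r}\cdot8\eta=\frac{3528(k+1)^k}K<\frac12 .
\]

For a cycle, we read from $a$ an excursion and then some number of links, each followed by an excursion. The last vertex is the far end of the marked link, so the factor $1/Q$ of this link is left over. As $Q\geq|R|=168M^k$, the cycles occupying the slot have total weight at most
\[
M^k\cdot\frac{21}{MQ}\cdot2\sum_{i\geq0}(2\eta)^i\leq\frac{84M^k}Q\leq\frac12 .
\]
This proves \eqref{eq:slot}.
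\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:escape}]
Take the graph given by Lemma~\ref{l:acyclic} (Acyclicity). Apply Lemma~\ref{l:plant} (Planting) with $\delta=\lambda^2$, and then Lemma~\ref{l:rot} (Rotation).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
Let $X_1,\ldots,X_n$ be a $k$-family of uniform elements of $\Sigma_N$, and let $x\in\Cx^N$ be a unit vector. Embed $\Cx^N$ in $\Hcal$ and extend the matrices by zero. The generators $A_j:=\frac12[X_{n+1-j},\,\cdot\,]$ are Hamiltonian and have mean zero. For $\rho:=xx^*$ and $h:=t/(2n)$, equality \eqref{eq:pure} gives
\[
\norm{W_n(t)\rho-\rho}_p=2^{1/p}F,\qquad F:=\dist\bigl(e^{hX_n}\ldots e^{hX_1}x,\Cx x\bigr).
\]
Also $\Phi_k(n,t)\leq4\min\{1,\lambda+\theta\}$. Multiplying the generators by a number in $(0,1)$ has the effect of decreasing $h$. So we may assume $\lambda+\theta\leq1$, and we need a family for which $\Expect F$ is at least an absolute multiple of $\lambda+\theta$.

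If $\theta\geq24C_0C_1\lambda$, then Lemma~\ref{l:escape} (Escape) gives $\Expect F\geq\theta/(24C_0)$, which suffices.

Otherwise it suffices to achieve $\Expect F\geq\lambda/9$. Take independent uniform elements of $\Sigma_2$ and a basis vector $x$. Then $F=|\sin(hS)|$, where $S$ is a sum of $n$ independent signs. We have
\[
\Expect F^2=\frac{1-\cos^n2h}2\geq\frac{1-e^{-2\lambda^2}}2\geq\frac{\lambda^2}3,\qquad\Expect F^4\leq3\lambda^4 .
\]
By H\"older's inequality, $\Expect F\geq(\Expect F^2)^{3/2}(\Expect F^4)^{-1/2}\geq\lambda/9$.
\end{proof}

\section{Proofs of the remaining statements}\label{s:rest}

\begin{proof}[Proof of Theorem~\ref{t:time}]
Part (a) follows from Theorem~\ref{t:main}(a), since $\kappa_r<1/2$.

For (b), we choose integers $0=n_0<n_1<\ldots$ inductively. Given $n_i$, define $m_i$, $h_i$ and $t_i$ by
\[
m_i:=\lfloor2^{-i-2}n_i\rfloor,\qquad m_ih_i^{2-2^{-r}}=12C_0,\qquad t_i:=2n_ih_i .
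\]
For fixed $i$ and large $n_i$, the number $h_i$ has order $n_i^{\kappa_r-1}$. Since $T_n/n^{\kappa_r}$ is unbounded and $\kappa_r<1/2$, we can choose $n_i$ so that
\[
n_i\geq2n_{i-1},\qquad m_i\geq i,\qquad t_i\leq T_{n_i},\qquad n_ih_i^2+n_{i-1}h_i\leq1/i .
\]
Lemma~\ref{l:escape} (Escape), applied with $m_i$ and $h_i$, gives a $k$-family $X^i_1,\ldots,X^i_{m_i}$ and a unit vector $x$ with
\[
\Expect F_i\geq1-C_1/i,\qquad F_i:=\dist\bigl(e^{h_iX^i_{m_i}}\ldots e^{h_iX^i_1}x,\Cx x\bigr).
\]
Embed all the spaces in $\Hcal$ so that $x$ is the same for all $i$, and extend the matrices by zero. Let $\mu_i$ be the distribution of $X^i_1$. Take these families independent of each other.

Independently of them, give the indices $j=1,2,\ldots$ i.i.d. labels $\xi_j$ with $\Pr\{\xi_j=i\}=2^{-i}$, $i\geq1$. Let $E_i$ be the event that at least $m_i$ indices in $(n_{i-1},n_i]$ have the label $i$. Their expected number is at least $2m_i$, so $\Pr(E_i)\to1$. On $E_i$, let the operators $X_j$ at the first $m_i$ such indices be $X^i_{m_i},\ldots,X^i_1$, in this order. At every other index $j$, draw $X_j$ independently from $\mu_{\xi_j}$.

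Given the labels, any $k$ of the $X_j$ are independent, with distributions $\mu_{\xi_j}$. So $X_1,X_2,\ldots$ is a $k$-family with the discrete distribution $\sum_i2^{-i}\mu_i$, whose mean is zero. Put $A_j:=\frac12[X_j,\,\cdot\,]$ and $\rho:=xx^*$.

Consider $y_i:=e^{h_iX_1}\ldots e^{h_iX_{n_i}}x$ on the event $E_i$. Deleting the first $n_{i-1}$ factors changes it by at most $n_{i-1}h_i$. Condition on the labels and on the $i$-th family. The other remaining factors are then independent, and their means are within $h_i^2/2$ of $I$. By Jensen's inequality,
\[
\Expect\dist(y_i,\Cx x)\geq\Pr(E_i)\Expect F_i-n_{i-1}h_i-n_ih_i^2\longrightarrow1 .
\]
Since $W_{n_i}(t_i)\rho=y_iy_i^*$, the claim follows from \eqref{eq:pure}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:loglog}]
Put $r=\lfloor k(n)/2\rfloor$. By Theorem~\ref{t:main}, condition (1) says that $\Phi_{k(n)}(n,t)=O(t/\sqrt n)$ uniformly in $n$ and $t$. Condition (2) says that $n^{2^{-r}}$ is bounded.

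At $t=n^{\kappa_r}$ we have $\Phi_{k(n)}(n,t)=1$. So (1) implies that $n^{1/2-\kappa_r}=n^{1/(2^{r+2}-2)}$ is bounded, which gives (2).

Conversely, assume (2). The case $t\geq\sqrt n$ is trivial. The term $t^{2-2^{-r}}n^{-1+2^{-r}}$ is at most $t/\sqrt n$ for $t\leq1$, and at most $n^{2^{-r}}t/\sqrt n$ for $1\leq t\leq\sqrt n$. This gives (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trace}]
We use random polynomials, as in \cite{Joffe}. Let $q$ be a large prime and $\Sigma:=\mathbb F_q^2$. Index an orthonormal basis of $\Hcal$ by the words over $\Sigma$ of length at most $k$ and by countably many further symbols, two of which are called \emph{yes} and \emph{no}.

For $a\in\Sigma$ define a map $f_a$ of the index set. It fixes the further symbols, and it appends $a$ to every word of length less than $k$. It sends a word of length $k$ to \emph{yes} if $a$ and all the letters of the word lie on the graph of one polynomial of degree less than $k$, and to \emph{no} otherwise. Put
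\[
\Psi_a(x):=\sum_w(e_w^*xe_w)\,e_{f_a(w)}e_{f_a(w)}^*,\qquad A(a):=\tfrac12(\Psi_a-I).
\]
Each $\Psi_a$ is a quantum channel. So $A(a)$ has norm at most $1$ in $\Lcal(\Tcal_1)$, and it generates the semigroup that applies $\Psi_a$ at the times of a Poisson process of rate $1/2$. Let $\rho$ be the pure state of the empty word. Let $F(a_1,\ldots,a_n)$ be the diagonal entry at \emph{yes} of $W_n(t)\rho$, where $A_j=A(a_j)$.

Take $a_j=(u_j,P(u_j))$, where $u_1,\ldots,u_n\in\mathbb F_q$ and the polynomial $P$ of degree less than $k$ are independent and uniform. At $k$ distinct points the values of $P$ are independent and uniform, so the $k$-marginals are within $k^2/q$ of uniform. For every such sequence, $F$ equals the probability $p_0:=e^{-t/2}\sum_{j>k}(t/2)^j/j!$ of more than $k$ jumps. For large $q$, Lemma~\ref{l:corr} (Correction) gives a $k$-family of uniform letters with $\Expect F\geq p_0-\delta/2$.

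The semigroup $e^{\bar At}$ reads independent uniform letters. The probability that $k+1$ of them lie on the graph of a polynomial of degree less than $k$ is at most $q^k\cdot q^{-k-1}=1/q$. So the entry of $e^{\bar At}\rho$ at \emph{yes} is at most $1/q\leq\delta/2$ for large $q$. The norm $\norm{\cdot}_2$ dominates every matrix entry, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Kurtz} T.\,G. Kurtz, \emph{A random Trotter product formula}, Proc. Amer. Math. Soc. \textbf{35} (1972), 147--154.

\bibitem{Campbell} E. Campbell, \emph{Random compiler for fast Hamiltonian simulation}, Phys. Rev. Lett. \textbf{123} (2019), 070503.

\bibitem{DS} S.\,V. Dzhenzher and V.\,Zh. Sakbaev, \emph{The law of large numbers for discrete generalized quantum channels}, arXiv preprint, April 2025.

\bibitem{DS2} S.\,V. Dzhenzher and V.\,Zh. Sakbaev, \emph{The strong law of large numbers for random semigroups on uniformly smooth Banach spaces}, Adv. Oper. Theory \textbf{11}, article 4, doi:10.1007/s43036-025-00481-7.

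\bibitem{Komagorov} A.\,E. Komagorov, \emph{Strong law of large numbers for random semigroups in norm topology}, arXiv:2610.41346.

\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J.\,A. Tropp, \emph{Concentration for random product formulas}, PRX Quantum \textbf{2} (2021), 040305; arXiv:2008.11751.

\bibitem{HNTW} D. Huang, J. Niles-Weed, J.\,A. Tropp and R. Ward, \emph{Matrix concentration for products}, Found. Comput. Math. \textbf{22} (2022), 1767--1799.

\bibitem{CLLY} H. Chen, B. Li, J. Lu and L. Ying, \emph{A randomized method for simulating Lindblad equations and thermal state preparation}, arXiv:2407.06594.

\bibitem{BFGY} D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa, \emph{One bound to rule them all: from Adiabatic to Zeno}, Quantum \textbf{6} (2022), 737; arXiv:2111.08961.

\bibitem{Joffe} A. Joffe, \emph{On a set of almost deterministic $k$-independent random variables}, Ann. Probab. \textbf{2} (1974), 161--162.

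\bibitem{LZ} Q. Liu and M. Zhandry, \emph{On finding quantum multi-collisions}, Advances in Cryptology, EUROCRYPT 2019, 189--218.

\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math. \textbf{305} (2002), 53--74.

\bibitem{AMR} N. Alon, C. McDiarmid and B. Reed, \emph{Acyclic coloring of graphs}, Random Structures Algorithms \textbf{2} (1991), 277--288.

\bibitem{AGM} N. Alon, O. Goldreich and Y. Mansour, \emph{Almost $k$-wise independence versus $k$-wise independence}, Inform. Process. Lett. \textbf{88} (2003), 107--110.

\bibitem{OZ} R. O'Donnell and Y. Zhao, \emph{On closeness to $k$-wise uniformity}, arXiv:1806.03569.

\bibitem{Bazzi} L.\,M.\,J. Bazzi, \emph{Polylogarithmic independence can fool DNF formulas}, SIAM J. Comput. \textbf{38} (2009), 2220--2272.

\bibitem{ES} P. Erd\H{o}s and J. Spencer, \emph{Lopsided Lov\'asz local lemma and Latin transversals}, Discrete Appl. Math. \textbf{30} (1991), 151--154.

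\bibitem{LS} L. Lu and L. Sz\'ekely, \emph{Using Lov\'asz local lemma in the space of random injections}, Electron. J. Combin. \textbf{14} (2007), R63.

\bibitem{HS} D.\,G. Harris and A. Srinivasan, \emph{A constructive algorithm for the Lov\'asz local lemma on permutations}, arXiv:1612.02663.

\end{thebibliography}

\end{document}
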